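# Bicriteria estimation of overload probabilities in bidirected networks with comparable capacities and rare failures

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the probability Φ(U) that random link failures force the maximum link utilization of a multicommodity network above U when traffic is rerouted optimally. The network is bidirected, has m links, and its capacities lie within a constant factor of one another. First, for fixed δ > 0, we give a randomized algorithm, polynomial in the input size and 1/ε, that returns a number between (1−ε)Φ((1+δ)U) and (1+ε)Φ(U). It applies when the demand graph is connected and links fail independently with polynomially related probabilities of at most 1/log³m. It also applies to two models with a prescribed number of failures. Second, for connected demand graphs, we give a deterministic polynomial-time approximation scheme for the worst utilization under b failures, where b is part of the input. Third, we show that the factor 1+δ cannot be removed from either result unless NP = RP, even for unit capacities when parallel links are allowed.

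**Keywords** Network reliability · Multicommodity flow · Approximate counting · Tree packing · Interdiction

**Mathematics Subject Classification** 68M15 · 68W25 · 90C17 · 90C35

## 1 Introduction

This paper concerns the *network reliability problem* (NR) of Chandra and Tawarmalani [2]. For a set x of failed links, let MLU(x) be the smallest maximum link utilization with which the surviving links can carry a given traffic matrix. NR asks for Φ(U) = Pr(MLU(𝕏) > U), where 𝕏 is random. Its robust counterpart (RNR) asks for the largest MLU(x) over scenarios with b failures. Direct simulation needs about 1/Φ(U) samples and enumeration needs about m^b linear programs. Both numbers can be exponential in a well-connected network.

The polynomial-time methods of [2] restrict rerouting to an affine policy. They bound Φ(U) from above, with no guarantee on the gap, and the linear programs of [3, 4, 20] similarly bound RNR. For optimal rerouting, [2] covers the bad scenarios with dual inequalities, called V-cuts, each found by solving an integer program. In the largest experiment there, 432 V-cuts appear to capture almost all bad scenarios, although the procedure had not terminated. We therefore ask: *do polynomially many V-cuts always suffice, and can NR be approximated in polynomial time without a policy restriction?*

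The closest result is Karger's fully polynomial randomized approximation scheme for the probability that a network disconnects [10]; see [1] for a much faster algorithm. Karger also treats Eulerian digraphs and the loss of any constant level of connectivity. All these events are witnessed by cuts, and there are few near-minimum cuts. Overload is witnessed by directed metrics, and replacing metrics with cuts can lose a logarithmic factor in U [13]. Related hardness results suggest that some assumptions are needed. With one commodity and arbitrary capacities, RNR is a flow interdiction problem, a class known to be hard [5, 21]. With a single demand pair and any fixed failure probability, approximating the disconnection probability is already #BIS-hard [8].

We answer both questions affirmatively, up to a factor 1+δ in the threshold, for bidirected networks with comparable capacities under the failure models below. Let k be the edge connectivity. In Sect. 2, we show that polynomially many V-cuts cover all scenarios with O(k) failures and utilization above (1+δ)U. For connected demand graphs, this yields an approximation scheme for RNR. In Sect. 3, we show that, if failures are rare and k is too large for simulation, then O(k) of the failed links almost always determine the utilization within a factor 1+δ. In Sect. 4, we combine these facts to compute, with probability at least 3/4, a number $\widehat\Phi$ with

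$$(1-\varepsilon)\,\Phi((1+\delta)U)\le \widehat\Phi\le(1+\varepsilon)\,\Phi(U). \tag{1}$$

This holds for arbitrary demands when independent failures are conditioned on their number b ≤ 2k. For connected demand graphs, it also holds for b ≤ m/log³m uniformly chosen failures, and for independent failures with polynomially related probabilities of at most 1/log³m. The exponent of the running time depends on δ and the comparability constant, but not on b or k. To our knowledge, these are the first approximation schemes for NR and RNR with optimal multicommodity rerouting. In Sect. 5, we prove that δ = 0 is NP-hard. The longer proofs are in the appendices.

**Notation:** Logarithms are to base 2. We identify a scenario x ∈ {0,1}^E with its set of failed links. We write x(C) = Σ_{e∈C} x_e and 𝒳_b = {x ∈ {0,1}^E : x(E) = b}.

## 2 Covering bad failures via tree packings

Consider a connected loopless undirected multigraph on a node set V, with n = |V| ≥ 2 and edge connectivity k. Throughout, we assume:

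(A1) Each edge is replaced with two opposite directed *links*. Each link e has a capacity c_e ∈ {1,…,ρ}.

Let E be the set of links and m = |E|. As in [2], the two links of an edge fail separately. The demands d_{st} ≥ 0, for s ≠ t, are rational and not all zero. For x ∈ [0,1]^E, MLU(x) is the least U for which the demands can be routed fractionally with load at most Uc_e(1−x_e) on each link e. It is ∞ if there is no such U.

A *directed metric* is a function ℓ : V×V → ℝ₊ that vanishes on the diagonal and satisfies the triangle inequality. For a link e from u to v, put ℓ_e = ℓ(u,v). Define

$$D(\ell)=\sum_{s,t}d_{st}\,\ell(s,t),\qquad W(\ell,x)=\sum_{e\in E}c_e\ell_e(1-x_e).$$

By linear programming duality [9, 15], demands can be routed in a digraph with capacities u if and only if D(ℓ) ≤ Σ_e u_eℓ_e for every directed metric ℓ. Hence, for 0 < U < ∞,

$$\mathrm{MLU}(x)>U\iff D(\ell)>U\,W(\ell,x)\ \text{ for some directed metric }\ell. \tag{2}$$

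For fixed ℓ, the inequality on the right is linear in x, and we call it a V-cut.

**Definition 1** Let Π be a partition of V. Two links are *equivalent* if their tails lie in the same part, their heads lie in the same part, and their capacities are equal. Let C_1,…,C_J be the equivalence classes, so that J ≤ ρ|Π|². For a ∈ ℤ₊^J, the *pattern polytope* is

$$\mathcal L(\Pi,a)=\{x\in[0,1]^E:\ x(C_j)\ge a_j\ \text{ for } j=1,\dots,J\}.$$

For R ⊆ E, we write 𝓛(Π,R) for the pattern polytope with a_j = |R∩C_j|.

When ρ and |Π| are bounded, this is a low-weight polytope in the sense of [2]. We take our partitions from a tree packing, as Karger [11] and Thorup [18] did for cuts. A 2k-edge-connected multigraph has k edge-disjoint spanning trees [14, 19], and matroid partitioning finds them in polynomial time. Doubling every edge, we obtain spanning trees T_1,…,T_k such that each edge lies in at most two of them. Let 𝒫_r be the set of partitions obtained by deleting at most r edges from one of these trees. Then |𝒫_r| ≤ kn^r.

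**Theorem 1** *Assume (A1). Let b ≥ 1, U > 0, δ ∈ (0,1] and r = ⌊20ρb/(δk)⌋. If |R| ≤ b and MLU(R) > (1+δ)U, then there are Π ∈ 𝒫_r and a directed metric ℓ such that D(ℓ) > U W(ℓ,x) for all x ∈ 𝓛(Π,R).* □

The proof does not round the metric or express it through cuts. It shows that the metric is nearly constant on each class, so that failures can be moved within a class at little cost.

**Corollary 1** *In the setting of Theorem 1, let N = kn^r(b+1)^{ρ(r+1)²}. By solving at most N linear programs, we can list pattern polytopes whose union S has the following properties.*

*(i) MLU(x) > U for every x ∈ S.*

*(ii) S contains every scenario that has a subset R with |R| ≤ b and MLU(R) > (1+δ)U.*

*Moreover, at most N V-cuts for the threshold U cover the scenarios in (ii).*

*Proof* Consider each Π ∈ 𝒫_r and each a with a_j ≤ min{b,|C_j|}. Test whether some x ∈ 𝓛(Π,a) admits a routing with loads at most Uc_e(1−x_e). Since U is fixed, this is a linear system in x and the flows. List 𝓛(Π,a) if the system is infeasible. Then (i) is immediate.

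For R as in (ii), the polytope 𝓛(Π,R) of Theorem 1 is listed, and it contains every superset of R. Choosing one metric from Theorem 1 for each polytope that arises in this way gives the V-cuts. □

For fixed ρ and δ, and b = O(k), the number N is polynomial in m.

### 2.1 Worst-case utilization

The next assumption holds, for example, for gravity-model traffic with positive node weights.

(A2) The pairs {s,t} with d_{st} + d_{ts} > 0 form a connected graph on V.

Under (A2), some demand crosses a minimum cut. If the k links that cross this cut in the direction of that demand all fail, then MLU = ∞.

**Corollary 2** *Fix ρ and δ ∈ (0,1], and assume (A1) and (A2). Given 1 ≤ b ≤ m, we can find in deterministic polynomial time a scenario x̂ ∈ 𝒳_b with max_{x∈𝒳_b} MLU(x) ≤ (1+δ) MLU(x̂).*

*Proof* If b ≥ k, fail the k links just described and any b−k others. Otherwise r ≤ 20ρ/δ in Theorem 1. For each Π ∈ 𝒫_r and each a with a_j ≤ |C_j| and Σa_j = b, evaluate one scenario that has exactly a_j failures in every class C_j. Let x̂ be the evaluated scenario of largest utilization, and let U = MLU(x̂). If U is finite and some R ∈ 𝒳_b had MLU(R) > (1+δ)U, then Theorem 1 would give an evaluated scenario with utilization above U. This is a contradiction. □

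## 3 Discarding scattered failures via bypass routing

When links fail independently with probability p, a typical scenario has about pm failures. This can be far more than k, and then Corollary 1 does not apply directly. We will show that most of these failures have little effect.

To do so, we assign to each link e a random directed path from its tail to its head, and let φ_e(f) be the probability that this path uses link f. The path may be e itself. Link-based protection uses bypasses of this kind [3, 20], but here they appear only in the analysis.

**Theorem 2** *Under (A1), the random paths can be chosen so that, for all links e and f,*

$$\varphi_e(f)\le \frac{16}{k}\qquad\text{and}\qquad\sum_{e'\in E}\varphi_{e'}(f)\le Q:=48\lceil\log 3n\rceil^2. \tag{3}$$

□

Räcke's oblivious routing [17] gives a better second bound, O(log n), but its guarantee gives only O((log n)/k) in the first. That extra logarithm would enter the exponent of our running time. Related systems of detours appear as low-congestion cycle covers in [6, 16]. Our proof uses minimax duality as in [17] and recursive region growing as in [7, 13]. The additional point is that every split may cut k/4 extra edges, because the edge connectivity pays for them.

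**Theorem 3** *Let δ ∈ (0,1], β ≥ 1 and M = 1280ρ/δ. There is a computable m₀ = m₀(ρ,δ,β) ≥ 4 with the following property. Assume (A1), and let links fail independently, each with probability at most p, where*

$$m\ge m_0,\qquad p\le(\log m)^{-3},\qquad p^k\le m^{-M}.$$

*Then, with probability at least 1−p^{βk}, the failure set F has a subset R with*

$$|R|\le 20(\beta+1)k\qquad\text{and}\qquad \mathrm{MLU}(F)\le(1+\delta)\,\mathrm{MLU}(R). \tag{4}$$

□

For large β, the exceptional probability p^{βk} is negligible even compared with the probability that a minimum cut fails. This is what permits a relative error guarantee.

## 4 Randomized approximation scheme for network reliability

We consider three failure models, in which all probabilities are rational.

(A3) Links fail independently with arbitrary probabilities p_e ∈ (0,1), conditioned on 𝕏 ∈ 𝒳_b, where 1 ≤ b ≤ 2k.

(A4) Links fail independently with probabilities p^ρ ≤ p_e ≤ p, where 0 < p ≤ (log m)^{−3}.

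(A5) 𝕏 is uniform on 𝒳_b, where 1 ≤ b ≤ m/log³m. In this case, we set p = b/m.

The algorithm follows Karger's division [10] into a regime where simulation suffices and a regime where one estimates the probability of a union.

**Algorithm 1** (input: the network, the failure model, U and ε)

1. If (A3) holds, or (A5) holds with b ≤ 2k, set b′ = b and go to Step 4.
2. Set β = ρ+3 and b′ = 20(β+1)k. Take M and m₀ from Theorem 3 with δ/3 in place of δ. If m < m₀, compute Φ(U) by enumeration and stop.
3. If p^k > εm^{−M}, estimate Φ(U) by direct simulation and stop.
4. Construct S by Corollary 1 with the parameters b′, δ/3 and U.
5. Estimate Pr(𝕏 ∈ S) within a factor 1 ± ε/2 by the method of Karp, Luby and Madras [12].

**Theorem 4** *Fix ρ and δ ∈ (0,1], and assume (A1). Assume further either (A3), or (A2) together with one of (A4) and (A5). Given rational U > 0 and ε ∈ (0,1), Algorithm 1 returns a number that satisfies (1) with probability at least 3/4. Its running time is polynomial in the input size and 1/ε, with degree O(ρ⁵/δ²).* □

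**Remark 1** Integrality of the capacities is only a convenience. For rational c_e ∈ [1,ρ], the integers c′_e = ⌈c_e/δ⌉ satisfy c_e ≤ δc′_e ≤ (1+δ)c_e. Replacing c with δc′ lowers each utilization by a factor of at most 1+δ. Hence Corollary 2 and Theorem 4 extend to such capacities, with a larger exponent.

## 5 Hardness at the exact threshold

Wood's reduction from CLIQUE to flow interdiction [21] relies on some arcs being more attractive to remove than others. We show that, with several commodities, identical links suffice. The proof treats a failed link as an extra demand, as in [20] and the slack formulation of [2]. The network is built so that rerouting certain links consumes a shared resource twice, while rerouting any other link consumes it at most once.

**Theorem 5** *Consider networks that satisfy (A1) with ρ = 1 and (A2), with parallel edges allowed, together with an integer b < k. It is NP-hard to distinguish*

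$$\max_{x\in\mathcal X_b}\mathrm{MLU}(x)\le1\qquad\text{from}\qquad\max_{x\in\mathcal X_b}\mathrm{MLU}(x)\ge1+\frac1{2m}.$$

*Consequently, unless NP = RP, neither Corollary 2 nor Theorem 4, in any of its three failure models, holds with δ = 0 or with a running time polynomial in 1/δ.* □

## 6 Conclusions

For bidirected networks with comparable capacities, and under the demand and failure assumptions of Theorem 4, NR can be approximated in polynomial time without restricting the routing policy. The price is an arbitrarily small factor in the threshold, and Theorem 5 shows that this price is unavoidable. The exponents are large, and we make no claim of practical efficiency. We do not know whether δ can be removed from the exponent. We also do not know whether Theorem 4 extends to all failure probabilities, as Karger's result for disconnection does.

## A List of assumptions

1. (A1), a bidirected network with capacities in {1,…,ρ}, is assumed throughout.
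2. (A2), a connected demand graph, is used in Corollary 2, and in Theorem 4 under (A4) and (A5). It serves only to ensure that the failure of some k links disconnects a demand.
3. (A3), (A4) and (A5) are alternative failure models. The bound p ≤ (log m)^{−3} is needed for Theorem 3.

## B Proof of Theorem 1

By (2), there is a directed metric ℓ with D(ℓ) > (1+δ)U W(ℓ,R). Since the inequality is strict, we can choose a number W > W(ℓ,R) with D(ℓ) > (1+δ)UW. In particular, W > 0.

Call an edge *damaged* if one of its links is in R. Give an undamaged edge with links e and e′ the weight ℓ_e + ℓ_{e′}. There are at most b damaged edges. Since capacities are at least one, the undamaged edges have total weight at most W. Each edge lies in at most two of the k trees, so some tree T satisfies

$$\frac{\text{number of damaged edges of }T}{b}+\frac{\text{weight of the undamaged edges of }T}{W}\le\frac4k.$$

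Delete the damaged edges of T and root each remaining component. Let h(v) be the weight of the path from v to its root. Put η = δW/(4ρb), and choose θ uniformly from [0,η). Delete each remaining edge uv for which ⌊(h(u)+θ)/η⌋ ≠ ⌊(h(v)+θ)/η⌋. An edge is deleted with probability at most its weight divided by η. Thus, for some θ, the total number of deleted edges is at most

$$\frac{4b}{k}+\frac{4W}{k\eta}=\frac{4b}{k}+\frac{16\rho b}{\delta k}\le\frac{20\rho b}{\delta k}.$$

The resulting partition Π therefore belongs to 𝒫_r.

Each node is joined to the topmost node of its part by a tree path of weight less than η. Edge weights account for both directions, so ℓ(u,u′) ≤ 2η whenever u and u′ lie in the same part. By the triangle inequality, equivalent links e and f satisfy |ℓ_e − ℓ_f| ≤ 4η. They have equal capacity, so |c_eℓ_e − c_fℓ_f| ≤ 4ρη.

Let g_j = min_{e∈C_j} c_eℓ_e. For every x ∈ 𝓛(Π,R),

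$$\sum_e c_e\ell_ex_e\ \ge\ \sum_j g_j|R\cap C_j|\ \ge\ \sum_{e\in R}c_e\ell_e-4\rho\eta b\ =\ \sum_{e\in R}c_e\ell_e-\delta W.$$

Hence W(ℓ,x) ≤ W(ℓ,R) + δW ≤ (1+δ)W < D(ℓ)/U. □

## C Proof of Theorem 2

We work in the undirected multigraph. For an edge g, consider the convex hull of the incidence vectors of simple paths between its ends. Let P_g consist of the points of this hull whose coordinates are all at most 16/k. By Menger's theorem, P_g is nonempty.

It suffices to find φ_g ∈ P_g with Σ_g φ_g(f) ≤ Q for every edge f. Indeed, the two links of g can then use the two orientations of the corresponding random path, and a given link lies on at most one of these orientations. By the minimax theorem, it is enough to prove that, for all edge weights w ≥ 0 with Σ_f w_f = 1,

$$\sum_g\kappa(g)\le Q,\qquad\text{where }\ \kappa(g)=\min_{\varphi\in P_g}w^{\mathsf T}\varphi .$$

Define vol(z) = 1/n + Σ_{f∋z} w_f for each node z, and extend it additively, so that vol(V) = 3. Put τ = 2⌈log 3n⌉.

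**Claim.** *If S ⊆ V contains both ends of an edge g with σ = κ(g) > 0, then there is a nonempty B ⊊ S with vol(B) ≤ vol(S)/2 such that at most 4τ vol(B)/σ + k/4 edges join B to S∖B.*

*Proof of the claim.* Let g = uv. Dualize the constraints φ ≤ 16/k in the definition of κ(g). This gives y ≥ 0 such that

$$\sigma=\Delta-\frac{16}{k}\sum_f y_f,\qquad \Delta=\operatorname{dist}(u,v),$$

where distances are taken in the whole multigraph with lengths w+y. Thus Δ ≥ σ and Σ_f y_f < kΔ/16. The open balls of radius Δ/2 about u and v are disjoint. So we may assume that the ball about u meets S in a set of volume at most vol(S)/2.

For t ≥ 0, let B_t = {z ∈ S : dist(u,z) ≤ t}. Divide [0,Δ/2) into the intervals I_i = [(i−1)Δ/(2τ), iΔ/(2τ)) for i = 1,…,τ. Set

$$A_0=\operatorname{vol}(u),\qquad A_i=\operatorname{vol}\{z\in S:\operatorname{dist}(u,z)<i\Delta/(2\tau)\}.$$

Then A_{i−1} ≤ vol(B_t) ≤ A_i for t ∈ I_i.

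For an edge f inside S, let K_f be the set of t for which exactly one end of f lies in B_t. This is an interval of length |K_f| ≤ w_f + y_f. Define Y_i = Σ_f y_f |K_f∩I_i|/|K_f|, where the sum is over edges with K_f nonempty. Then Σ_i Y_i < kΔ/16. If K_f meets I_i, then an end of f is counted in A_i. Therefore

$$\sum_f|K_f\cap I_i|\ \le\ \sum_f (w_f+y_f)\frac{|K_f\cap I_i|}{|K_f|}\ \le\ A_i+Y_i. \tag{C.1}$$

Since A_τ/A_0 ≤ 3n, fewer than τ/2 indices satisfy A_i > 2A_{i−1}. Also, fewer than τ/2 indices satisfy Y_i > kΔ/(8τ). Choose an index i of neither kind. By (C.1) and averaging over I_i, there is t ∈ I_i for which the number of edges between B_t and S∖B_t is at most

$$\frac{2\tau}{\Delta}(A_i+Y_i)\le\frac{4\tau\operatorname{vol}(B_t)}{\sigma}+\frac k4 .$$

The set B = B_t contains u but not v, and the claim follows.

Now start with the partition {V}. As long as some edge with κ > 0 lies inside a part, choose such an edge with the largest κ and split its part using the claim. At step j, let σ_j be this largest value, B^j the set split off, and n_j the number of newly cut edges. Then σ_1 ≥ σ_2 ≥ ⋯. Every edge g with κ(g) > 0 is cut at a step j with σ_j ≥ κ(g). Hence

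$$\sum_g\kappa(g)\le Z:=\sum_j\sigma_jn_j .$$

After j steps there are j+1 parts, and at least k edges leave each of them. So n_1 + ⋯ + n_j ≥ kj/2. Since the σ_j are nonincreasing, summation by parts gives Z ≥ (k/2)Σ_j σ_j.

Whenever a node belongs to B^j, the volume of its part falls by a factor of at least two. This happens at most log 3n ≤ τ/2 times, so Σ_j vol(B^j) ≤ 3τ/2. By the claim,

$$Z\le4\tau\sum_j\operatorname{vol}(B^j)+\frac k4\sum_j\sigma_j\le6\tau^2+\frac Z2 .$$

Thus Z ≤ 12τ² = Q. □

## D Proof of Theorem 3

We use the following form of the Chernoff bound. If Z is a sum of independent variables with values in [0,α] and 𝔼Z ≤ μ, then

$$\Pr(Z\ge z)\le(3\mu/z)^{z/\alpha}\qquad\text{for all } z>0. \tag{D.1}$$

Take φ from Theorem 2, and set

$$\gamma=\frac{\delta}{4\rho},\qquad\theta=\frac{\gamma}{10(\beta+2)},\qquad h=\Big\lceil\frac{\gamma k}{32}\Big\rceil,\qquad L=\Big\lceil\frac{10(\beta+1)k}{h}\Big\rceil .$$

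Note that M = 320/γ. Since n ≤ m and p ≤ (log m)^{−3}, we have pQ = O(p^{1/3}). We can therefore choose m₀ so that m ≥ m₀ implies

$$\frac{96\,pQ}{\theta\gamma}\le p^{1/5}. \tag{D.2}$$

For each link f, let B_f = {e : φ_e(f) > θ/k}. By (3), |B_f| ≤ Qk/θ.

*Small contributions.* By (D.1) and (D.2), for each f,

$$\Pr\Big(\sum_{e\in F\setminus B_f}\varphi_e(f)\ge\frac\gamma2\Big)\le\Big(\frac{6pQ}{\gamma}\Big)^{\gamma k/(2\theta)}\le p^{(\beta+2)k}.$$

Since mp^k ≤ 1, this event occurs for some f with probability at most p^{(β+1)k}.

*Large contributions.* Start with R₀ = ∅. While some B_f contains at least h links of F∖R₀, add h of them to R₀. If this happens L times, then there are links f_1,…,f_L such that B_{f_1} ∪ ⋯ ∪ B_{f_L} contains at least Lh failed links. By (D.1), (D.2) and a union bound, this has probability at most

$$m^L\Big(\frac{3pQk}{\theta h}\Big)^{Lh}\le\big(m\,p^{h/5}\big)^L\le p^{Lh/10}\le p^{(\beta+1)k}.$$

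The second inequality uses p^{h/10} ≤ p^{γk/320} ≤ 1/m.

Thus, with probability at least 1 − 2p^{(β+1)k} ≥ 1 − p^{βk}, neither event occurs. Assume this from now on. Then |R₀| ≤ (L−1)h ≤ 10(β+1)k, and for every link f,

$$\sum_{e\in F\setminus R_0}\varphi_e(f)\le\frac\gamma2+(h-1)\frac{16}{k}\le\gamma. \tag{D.3}$$

*Enlarging R₀.* Start with R = R₀. While some e ∈ F∖R satisfies Σ_{f∈R} φ_e(f) > 1/2, add e to R. At termination, (D.3) and γ ≤ 1/4 give

$$\frac{|R|-|R_0|}{2}\le\sum_{f\in R}\ \sum_{e\in R\setminus R_0}\varphi_e(f)\le\frac{|R|}{4}.$$

Hence |R| ≤ 2|R₀| ≤ 20(β+1)k.

*Comparing utilizations.* Let ℓ be any directed metric, and let e ∈ F∖R. The random path of e avoids R with probability at least 1/2, and its length is always at least ℓ_e. So ℓ_e ≤ 2Σ_{f∉R} φ_e(f)ℓ_f. Multiplying by c_e, summing over e and using (D.3), we obtain

$$W(\ell,R)-W(\ell,F)=\sum_{e\in F\setminus R}c_e\ell_e\le2\rho\gamma\sum_{f\notin R}\ell_f\le\frac\delta2\,W(\ell,R).$$

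Since δ ≤ 1, it follows that W(ℓ,R) ≤ (1+δ)W(ℓ,F) for every ℓ. By (2), MLU(F) ≤ (1+δ) MLU(R). □

## E Proof of Theorem 4

We first justify Step 5. In each failure model, Pr(𝕏 ∈ 𝓛(Π,a)) can be computed exactly by dynamic programming. We scan the links class by class, recording the number of failures in the current class and the total number of failures. Tracing back through the table samples 𝕏 conditioned on 𝓛(Π,a), and membership is easy to test. Given these three operations for N events, the method of [12] estimates the probability of their union within a factor 1 ± ε/2, with probability at least 3/4, from O(N/ε²) samples.

In Step 4 we have b′ = O(ρk). Hence r = O(ρ²/δ) and N = m^{O(ρ⁵/δ²)}.

Write Φ⁺ = Φ((1+δ)U). When Step 4 is reached, it suffices to prove

$$(1-\varepsilon/2)\,\Phi^+\le\Pr(\mathbb X\in S)\le\Phi(U). \tag{E.1}$$

The upper bound is Corollary 1(i). If Step 4 is reached directly from Step 1, then every scenario has b′ failures, and Corollary 1(ii) gives Pr(𝕏 ∈ S) ≥ Φ⁺.

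In the remaining cases, we may assume m ≥ m₀ ≥ 4, so that p ≤ 1/8. By (A2), there are k links whose failure makes MLU infinite. Under (A4), they all fail with probability at least p^{ρk}. Under (A5) with b > 2k, they all fail with probability

$$\prod_{i=0}^{k-1}\frac{b-i}{m-i}\ge(p/2)^k\ge p^{2k}.$$

In both cases,

$$\Phi(U)\ge\Phi^+\ge p^{(\rho+1)k}. \tag{E.2}$$

If p^k > εm^{−M}, then (E.2) shows that O(ε^{−2}(m^M/ε)^{ρ+1}) samples estimate Φ(U) within a factor 1 ± ε with probability at least 3/4. Each sample requires one linear program, and such an estimate satisfies (1).

Otherwise, apply Theorem 3 with δ/3 in place of δ and β = ρ+3. Under (A5), apply it to independent failures of probability p = b/m and then condition on 𝒳_b. This event has probability at least 1/(m+1), because b is the mode of the binomial distribution. In both models, the probability that the failure set has no subset R as in (4) is therefore at most

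$$(m+1)\,p^{(\rho+3)k}\le(m+1)\,p^{2k}\,\Phi^+\le\frac\varepsilon2\,\Phi^+ .$$

Suppose that F has such a subset R and MLU(F) > (1+δ)U. Since (1+δ/3)² ≤ 1+δ, we have MLU(R) > (1+δ/3)U. Also |R| ≤ b′, so F ∈ S by Corollary 1(ii). This proves (E.1). □

## F Proof of Theorem 5

We reduce from CLIQUE. Let H be a simple graph without isolated vertices, let q ≥ 4, and put b = q(q−1)/2. We may assume that H has at least b edges.

The network has nodes s, t, u₁, v₁, u₂, v₂, a node z for each vertex of H, and a node g for each edge of H. All capacities are one. The *primary* links are:

- b parallel *bottleneck* links u_i → v_i, for i = 1,2;
- b+q+1 parallel *wide* links on each of s → u_i, t → u_i, v_i → s and v_i → t, for i = 1,2;
- b+q+1 parallel *wide* links on each of v₁ → g, g → z for z ∈ g, and z → u₁;
- one *shortcut* link z → v₁ for each z.

The *secondary* links are the reverses of the primary links, together with one link g → v₂ and one link v₂ → g for each g. We call the links g → v₂ *special*. There is a demand of q+1 from s to t. In addition, each secondary link contributes one unit of demand from its tail to its head.

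The wide links connect all nodes, so k > b. The demands contributed by their reverses give (A2).

For every failure set F and directed metric ℓ,

$$D(\ell)-W(\ell,F)=(q+1)\,\ell(s,t)+\sum_{e\in F}\ell_e-\sum_{e\text{ primary}}\ell_e. \tag{F.1}$$

By the duality criterion of Sect. 2, MLU(F) ≤ 1 if and only if the primary links can carry q+1 units from s to t, together with one unit from the tail to the head of each link in F.

*Suppose that H has a clique K of size q.* Let F consist of the b special links of the edges of K. Give length one to the bottleneck links and to the shortcuts of the vertices of K. Give length zero to the other primary links. Let ℓ be the shortest-path metric of the primary links. Then the last sum in (F.1) is at most 2b+q, and ℓ(s,t) = 1.

Let g be an edge of K. The nodes reachable from g at length zero are g, its two ends, and u₁. A path from g to v₂ pays one to leave this set and one more on u₂ → v₂. Thus ℓ(g,v₂) ≥ 2, and (F.1) is at least (q+1) + 2b − (2b+q) = 1.

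Every node is within distance one of s in both directions, so W(ℓ,F) ≤ 2m. Therefore MLU(F) ≥ 1 + 1/(2m).

*Suppose that H has no clique of size q.* Let |F| = b. Let A be the set of edges of H whose special links are in F, and put j = b − |A|. Let ν be the size of a largest matching of elements of A to distinct ends. We claim that j + ν ≥ q+1.

Assume instead that j + ν ≤ q. By König's theorem, there is a set of i ≤ ν vertices that contains both ends of all but at most ν − i edges of A. This set spans at least b − j − (ν−i) ≥ b − (q−i) edges. If i < q, this is impossible, because

$$b-\binom i2=\frac{(q-i)(q+i-1)}{2}>q-i .$$

If i = q, the set is a clique. This proves the claim.

We now route the b unit demands on the primary links. Each of the directed cycles (s,u_i,v_i), (t,u_i,v_i) and (u₁,v₁,g,z) has one bottleneck step and no shortcut. Except for the links between g and v₂, every link has both ends on one of these cycles. Its demand can therefore be routed with at most one bottleneck step. The demand of a link v₂ → g uses the path (v₂,s,u₁,v₁,g), which also has one such step.

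If g ∈ A is matched to z, its special demand uses (g,z,v₁,s,u₂,v₂). This path has one bottleneck step and uses the shortcut of z. If g ∈ A is unmatched, its demand uses (g,z,u₁,v₁,s,u₂,v₂) for either end z, which has two bottleneck steps.

Each shortcut carries at most one unit, and each bottleneck bundle carries at most b units. Together, the two bundles carry at most

$$j+2(b-j)-\nu\le2b-(q+1).$$

The q+1 units from s to t thus fit on the paths (s,u_i,v_i,t). All paths are simple and the total demand is b+q+1, so the wide links suffice. Hence MLU(F) ≤ 1, and the first assertion follows.

For the consequences, take U = 1, ε = 1/2, and δ = 0 or δ = 1/(4m). The guarantee of Corollary 2 would distinguish the two cases directly.

Let 𝕏 be uniform on 𝒳_b. This satisfies (A3), and it satisfies (A5) for large m because m ≥ b². We have Φ(1) = 0 without a clique and Φ(1+δ) > 0 with one, so (1) distinguishes the cases.

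Under (A4), take p_e = p = 2^{−m−2}. With a clique, Φ(1+δ) ≥ p^b. Without one, overload requires at least b+1 failures, so Φ(1) ≤ 2^m p^{b+1} = p^b/4. An estimate satisfying (1) is at least p^b/2 in the first case and at most 3p^b/8 in the second.

In each model, a polynomial-time algorithm would put CLIQUE in BPP, which implies NP = RP. □
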